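\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{\LARGE \bf
Strong Duality for Combined Space Partitioning and Network Flow
Optimization: an Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the duality theorem of
Laurentin, Coirault, Moulay, Lesage-Landry, and Le Ny for semi-discrete
optimal transport coupled with a minimum-cost flow. The theorem states
that the relaxed problem has a minimizer, whose cost is the value of a
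finite-dimensional dual. We construct this minimizer from dual ascent.
Expanding the squared norm of the prices shows that the primal iterates
are, on average, almost feasible and cost little more than the dual
value. Extracting a subsequence with monotone price differences then
makes the assignment maps converge at every point. The proof uses no
separation or minimax theorem, no convex conjugates, and no weak
compactness. It covers infinite costs, ties between endpoints, and duals
without a maximizer, and it needs no topology on the space of consumers.
\end{abstract}

\section{Introduction}

The operator of a power or communication network must decide which
station serves each consumer, and how the stations are themselves
supplied. Laurentin et al.~\cite{source} model the first decision by
semi-discrete optimal transport (SDOT) and the second by a minimum-cost
flow (MCF), and optimize the two together. Their main result
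\cite[Theorem~1]{source} is that the Kantorovich relaxation of the joint
problem attains its infimum, and that this infimum is the supremum of an
explicit function of one price per node. It is the basis of their
distributed algorithm, which adjusts the prices by dual ascent.

This work proceeds in the opposite direction and deduces the theorem
from the ascent. Two observations suffice. Since the prices are
accumulated flow imbalances, a bound on their norm controls the average
violation of the constraints. Since a consumer's choice depends only on
finitely many price differences, that choice eventually stops changing
when the differences are monotone, even if they diverge.

Existing arguments for results of this type rely on functional analysis.
The proof sketched in \cite{source} follows
\cite[Theorem~1.3]{villani}. It defines two convex functionals on a
space of continuous functions, identifies the dual space by Riesz's
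theorem, computes both conjugates, and invokes Fenchel--Rockafellar
duality. Bansil and Kitagawa \cite[Theorem~3.3]{fees} had used the same
method for SDOT with a continuous cost and a convex fee on the target
masses; the optimal routing cost is a fee of this kind. For fixed
marginals, Edwards~\cite{edwards} gives a simplified proof based on the
Hahn--Banach theorem and Radon measures. One can also combine a minimax
theorem~\cite{sion} with weak compactness of the set of plans, after
proving weak lower semi-continuity of the cost. For related partition
problems, Wolansky \cite[Chapter~5]{wolansky} regularizes the
finite-dimensional dual, and then takes weak limits of measures. The
proof below needs none of these steps.

Several of our ingredients have precedents. Averaging the primal
iterates of a dual method goes back to Shor~\cite{shor}, and our
estimate is the drift-plus-penalty computation of Neely~\cite{neely}.
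Such estimates give convergence rates under a Slater
condition~\cite{nedic} or when a multiplier is assumed to
exist~\cite{yuneely}. Here the estimate serves to establish duality, much
as Freund and Schapire~\cite{freund} derive the minimax theorem from a
learning algorithm. Bounding the size of a mixture by Carath\'eodory's
theorem is a standard device in relaxed control~\cite{gamkrelidze}.
Closest to our compactness step are \cite{hartmann}, where subsequences
are sorted by their price differences to obtain bounded prices, and
\cite[Theorem~1.3]{stability}, where assignment cells are shown to
depend stably on their masses for smooth twisted costs. Our step
requires neither bounded prices nor regular costs.

The paper makes one main contribution and two secondary ones. The main
one is a short, complete proof of \cite[Theorem~1]{source}, whose only
tools are subsequences of real sequences, Carath\'eodory's theorem on
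convex hulls, Fatou's lemma, and dominated convergence. In addition, the
proof removes the compactness of the domain and the lower
semi-continuity of the assignment cost from the hypotheses. Finally, it
produces an optimal plan that mixes finitely many maps, from which
tightness of the relaxation follows under fewer assumptions than
in~\cite{source}.

Section~\ref{sec:formulation} recalls the model and
Section~\ref{sec:results} states the results. The two observations are
proved in Section~\ref{sec:ascent} and illustrated in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:duality} combines them to prove the theorem, and
Appendix~\ref{app:tight} treats tightness.

\section{Problem Formulation}
\label{sec:formulation}

We keep the model of \cite{source}. Demand is a non-negative measure
$\mu$ on a measurable space $X$. A finite directed graph $(\cN,\cA)$,
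with $\cN\subset\mathbb N$, has a supply $s_i\in\R$ at each node and a
nonempty set $\cS\subset\cN$ of \emph{endpoints}. Endpoint $i$ serves
location $x$ at unit cost $c(x,i)$. Arc $(i,j)$ carries a flow $p_{ij}$
at cost $c_{ij}(p_{ij})$, and the flow vector $p$ lies in the compact
box $P=\prod_{(i,j)\in\cA}[a_{ij},b_{ij}]$. We write the net outflow
from node $i$ as
\[
(Dp)_i=\sum_{j:(i,j)\in\cA}p_{ij}-\sum_{j:(j,i)\in\cA}p_{ji}.
\]
The problem is to choose a measurable map $T:X\to\cS$ and a flow
$p\in P$ solving
\begin{subequations}\label{MP}
\begin{align}
\inf_{T,\,p}\quad&\int_X c(x,T(x))\,\mathrm d\mu(x)
 +\sum_{(i,j)\in\cA}c_{ij}(p_{ij})\\
\text{s.t.}\quad&(Dp)_i=s_i-\mu(T^{-1}(i)),\quad\forall\,i\in\cN,
\label{eq:balance}
\end{align}
\end{subequations}
where $T^{-1}(i)$ is empty if $i\notin\cS$.

\begin{assumption}\label{as:main}
The data satisfy the following.
\begin{enumerate}[(a)]
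\item The function $c:X\times\cS\to\R\cup\{+\infty\}$ is measurable and
has a finite lower bound.
\item Each $c_{ij}:\R\to\R\cup\{+\infty\}$ is convex and lower
semi-continuous.
\item Some pair $(T,p)$ is feasible for \eqref{MP}.
\end{enumerate}
\end{assumption}

These conditions are implied by \cite[Assumption~1]{source}, in which
$X$ is compact and $c$ is lower semi-continuous, hence Borel measurable.
The pair in (c) is allowed to have infinite cost. Adding the equations
\eqref{eq:balance} gives $\mu(X)=\sum_i s_i$, so $\mu$ is finite.

\section{Duality and Optimal Solutions}
\label{sec:results}

\subsection{The Relaxed Problem and its Dual}

A \emph{plan} is a non-negative measure $\pi$ on $X\times\cS$ with first
marginal $\mu$. Equivalently, it is a family of non-negative measures
$(\pi_i)_{i\in\cS}$ on $X$ with sum $\mu$. We set $\pi_i=0$ for
$i\notin\cS$. A map $T$ induces the plan
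$\pi^T=(\mathrm{id}_X,T)_\#\mu$. Let $Z$ be the convex set of pairs
$z=(\pi,p)$ with $\pi$ a plan and $p\in P$. The \emph{cost} and the
\emph{imbalance} of $z$ are
\begin{align*}
J(z)&=\sum_{i\in\cS}\int_X c(x,i)\,\mathrm d\pi_i(x)
 +\sum_{(i,j)\in\cA}c_{ij}(p_{ij}),\\
g(z)_i&=s_i-\pi_i(X)-(Dp)_i,\qquad i\in\cN.
\end{align*}
Thus $J$ is convex and $g$ is affine. The Kantorovich relaxation of
\eqref{MP} is
\begin{equation}\label{KP}
\inf\{J(z):z\in Z,\ g(z)=0\}.
\end{equation}
For \emph{prices} $\psi\in\R^{|\cN|}$, the dual function is
\begin{align}
q(\psi)&=\int_X\min_{i\in\cS}\{c(x,i)-\psi_i\}\,\mathrm d\mu(x)
 +\sum_{i\in\cN}\psi_is_i\nonumber\\
&\quad+\sum_{(i,j)\in\cA}\min_{t\in[a_{ij},b_{ij}]}
 \{c_{ij}(t)-(\psi_i-\psi_j)t\}.\label{eq:q}
\end{align}
The minima over $t$ are attained by lower semi-continuity, and
$q(\psi)>-\infty$. Put $q^*=\sup_\psi q(\psi)$. The next statement
contains \cite[Theorem~1]{source}. Its proof consists of
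Section~\ref{sec:ascent} and Appendix~\ref{app:duality}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the infimum in \eqref{KP} is attained
and equals $q^*$. If $q^*<+\infty$, the optimal plan can be chosen as a
convex combination of at most $|\cN|+2$ plans induced by maps.
\end{theorem}

In particular, $q$ is real-valued whenever some feasible point has
finite cost.

The solution is built from the minimizers in \eqref{eq:q}. Let
$T_\psi(x)$ be the smallest $i\in\cS$ minimizing $c(x,i)-\psi_i$. This
measurable map partitions $X$ into Laguerre cells, with ties resolved by
index. For each arc, fix any minimizer $p_{ij}(\psi)$ of the
corresponding term in \eqref{eq:q}. We call
\[
z(\psi)=\big(\pi^{T_\psi},p(\psi)\big)\in Z
\]
the \emph{response} to the prices $\psi$.

\subsection{Recovering an Optimal Map}

To return from plans to maps, we use the condition on ties from
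\cite[Assumption~2]{source}. It plays no part in Theorem~\ref{thm:main}.

\begin{assumption}\label{as:ties}
If $i\ne j$ are endpoints and $r\in\R$, then the points $x$ with
$c(x,i)=c(x,j)+r<+\infty$ form a $\mu$-null set.
\end{assumption}

\begin{proposition}\label{prop:tight}
Suppose that Assumptions~\ref{as:main} and~\ref{as:ties} hold and that
$q^*<+\infty$. Then \eqref{MP} has an optimal solution, of cost $q^*$.
If moreover $\psi^*$ maximizes $q$ and the $c_{ij}$ are strictly convex,
then $(T_{\psi^*},p(\psi^*))$ is such a solution, and the rule for
resolving ties affects $T_{\psi^*}$ only on a null set.
\end{proposition}

The second assertion recovers \cite[Proposition~1]{source}. The first
shows that tightness needs neither a dual maximizer nor strict
convexity. Both are proved in Appendix~\ref{app:tight}.

\section{Dual Ascent}
\label{sec:ascent}

Assumption~\ref{as:main} is in force from now on. Each $c_{ij}$ is
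bounded below on $[a_{ij},b_{ij}]$, and adding a constant to $c$ or to
$c_{ij}$ shifts $J$ and $q$ equally. In the proofs we therefore take
$c\ge0$, and $c_{ij}\ge0$ on $[a_{ij},b_{ij}]$, so that $J\ge0$.

\subsection{Optimality and Compactness of the Responses}

Collecting terms, we have for every $z=(\pi,p)\in Z$
\begin{align}
J(z)+\psi^\top g(z)
&=\sum_{i\in\cS}\int_X\big(c(x,i)-\psi_i\big)\,\mathrm d\pi_i(x)
 +\psi^\top s\nonumber\\
&\quad+\sum_{(i,j)\in\cA}
 \big(c_{ij}(p_{ij})-(\psi_i-\psi_j)p_{ij}\big).\label{eq:lagr}
\end{align}
Each integrand and each arc term is at least the corresponding minimum
in \eqref{eq:q}, and the response attains these minima. Since
$\sum_i\pi_i=\mu$, it follows that
\begin{equation}\label{eq:response}
q(\psi)=J(z(\psi))+\psi^\top g(z(\psi))\le J(z)+\psi^\top g(z).
\end{equation}

The following property takes the place of weak compactness.

\begin{proposition}\label{prop:compact}
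For any sequence of responses $z^n=z(\psi^n)$, there is a point
$z=(\pi^T,p)\in Z$ such that, along a subsequence,
\begin{equation}\label{eq:limit}
g(z)=\lim_n g(z^n),\qquad J(z)\le\liminf_n J(z^n).
\end{equation}
\end{proposition}

\begin{proof}
The box $P$ is compact, and every real sequence has a monotone
subsequence. After finitely many extractions, we may thus assume that
$p(\psi^n)\to p\in P$ and that each difference $\psi^n_i-\psi^n_j$ is
monotone in $n$.

Fix $x\in X$. The endpoint $T_{\psi^n}(x)$ is determined by which of the
finitely many inequalities
\[
c(x,i)\le c(x,j)+(\psi^n_i-\psi^n_j),\qquad i,j\in\cS,
\]
are true. By monotonicity, each of them changes its truth value at most
once as $n$ grows, whether or not the costs are finite. Hence
$T_{\psi^n}(x)$ is eventually equal to some $T(x)$.

The pointwise limit $T$ is measurable. Dominated convergence gives
$\mu(T_{\psi^n}^{-1}(i))\to\mu(T^{-1}(i))$, which proves the claim for
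$g$. The claim for $J$ follows from Fatou's lemma applied to
$c(x,T_{\psi^n}(x))$, which eventually equals $c(x,T(x))$, and from the
lower semi-continuity of the $c_{ij}$.
\end{proof}

\subsection{Averaging the Iterates}

Fix an integer $n\ge1$, and perform $n^2$ steps of the ascent of
\cite{source} with the constant stepsize $1/n$:
\begin{equation}\label{eq:ascent}
\psi^0=0,\qquad\psi^{k+1}=\psi^k+\tfrac1n\,g(z(\psi^k)).
\end{equation}
Write $g^k=g(z(\psi^k))$ and $J^k=J(z(\psi^k))$, and let $\bar g_n$ and
$\bar J_n$ be their averages over $0\le k<n^2$. As $\mu$ is finite and
$P$ is bounded, the Euclidean norm of $g$ is bounded on $Z$ by a
constant $R$.

\begin{proposition}\label{prop:average}
If $q^*<+\infty$, then every $J^k$ is finite and
\begin{equation}\label{eq:average}
\bar J_n+\frac n2\,\|\bar g_n\|^2\le q^*+\frac{R^2}{2n}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:response}, $J^k+(\psi^k)^\top g^k=q(\psi^k)\le q^*$. Thus
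$J^k$ is finite, and expanding the square in \eqref{eq:ascent} gives
\[
\|\psi^{k+1}\|^2-\|\psi^k\|^2\le\frac2n\,(q^*-J^k)+\frac{R^2}{n^2}.
\]
Sum over $0\le k<n^2$. Since $\psi^0=0$ and $\psi^{n^2}=n\bar g_n$, we
get $n^2\|\bar g_n\|^2\le2n(q^*-\bar J_n)+R^2$, which is
\eqref{eq:average}.
\end{proof}

\section{Illustrative Examples}
\label{sec:examples}

Two small instances explain why the proof averages the responses and
never takes a limit of the prices. In both, $\mu$ is Lebesgue measure on
$X=[0,1]$, $\cN=\cS=\{1,2\}$, and $c=0$. Both satisfy
\cite[Assumption~1]{source}.

\subsection{An Example with Ties}

Take $s=(\frac12,\frac12)$ and no arcs. Every $T_\psi$ is constant, so
no response is feasible. The iteration \eqref{eq:ascent} alternates
between the prices $(0,0)$ and $(-\frac1{2n},\frac1{2n})$, sending all
the demand to endpoints $1$ and $2$ in turn. The average of these two
responses is feasible and optimal.

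\subsection{An Example without a Dual Maximizer}

Take $s=(0,1)$ and one arc $(1,2)$ with bounds $[0,1]$. Let
$c_{12}(t)=-2\sqrt t$ for $t\ge0$ and $+\infty$ otherwise. Balance at
node $1$ forces $p_{12}=\pi_1(X)=0$, so the optimal cost is $0$. With
$d=\psi_2-\psi_1$, we find $q(\psi)=-1/d$ for $d\ge1$ and $q(\psi)<-1$
for $d<1$. Hence $q^*=0$, and every maximizing sequence of prices is
unbounded. Its responses still converge to the solution, since
$T_\psi\equiv2$ and $p_{12}(\psi)=1/d^2$ for $d\ge1$.

\section{Conclusion}
\label{sec:conclusion}

Strong duality and primal attainment for the combined SDOT--MCF problem
follow from a telescoping sum and a monotone subsequence. The argument
applies on any measurable space of consumers, and it uses convexity of
the arc costs only to mix finitely many flows in the last step. It does
depend on the finiteness of the set of endpoints, and so does not
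replace the general proofs of Kantorovich duality.

\appendix
\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:duality}

By \eqref{eq:response}, every $z\in Z$ with $g(z)=0$ has $J(z)\ge q^*$.
It therefore suffices to find $z^*\in Z$ with $g(z^*)=0$ and
$J(z^*)\le q^*$. If $q^*=+\infty$, Assumption~\ref{as:main}-(c) provides
one. Suppose then that $q^*<+\infty$. Since $\bar J_n\ge0$,
Proposition~\ref{prop:average} gives
\[
\bar g_n\to0,\qquad\limsup_n\bar J_n\le q^*.
\]

Carath\'eodory's theorem \cite[Theorem~17.1]{rockafellar} states that a
convex combination of points of $\R^d$ is a convex combination of at
most $d+1$ of them. Apply it to the average
$(\bar g_n,\bar J_n)\in\R^{|\cN|+1}$ of the points $(g^k,J^k)$. With
$m=|\cN|+2$, we obtain responses $z^n_1,\dots,z^n_m$ and weights
$\lambda^n_\ell\ge0$ of sum one such that
\[
\bar g_n=\sum_{\ell=1}^m\lambda^n_\ell\,g(z^n_\ell),\qquad
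\bar J_n=\sum_{\ell=1}^m\lambda^n_\ell\,J(z^n_\ell).
\]

Pass to a subsequence along which, for every $\ell$, the weights
$\lambda^n_\ell$ converge to some $\lambda_\ell$ and the responses
$z^n_\ell$ satisfy \eqref{eq:limit} with some
$z_\ell=(\pi^{T_\ell},p_\ell)$. This takes $m$ applications of
Proposition~\ref{prop:compact}, as \eqref{eq:limit} persists under
further extraction. Let $L=\{\ell:\lambda_\ell>0\}$ and
$z^*=\sum_{\ell\in L}\lambda_\ell z_\ell\in Z$. Because $g$ is affine,
\[
g(z^*)=\sum_{\ell=1}^m\lambda_\ell\,g(z_\ell)=\lim_n\bar g_n=0.
\]
Because $J$ is convex and non-negative,
\begin{align*}
J(z^*)\le\sum_{\ell\in L}\lambda_\ell J(z_\ell)
&\le\liminf_n\sum_{\ell\in L}\lambda^n_\ell J(z^n_\ell)\\
&\le\liminf_n\bar J_n\le q^*.
\end{align*}
Thus $z^*$ is optimal, its cost is $q^*$, and its plan has the stated
form. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

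Let $z^*=(\pi^*,p^*)$ be given by Theorem~\ref{thm:main}, with
$\pi^*=\sum_\ell\lambda_\ell\pi^{T_\ell}$ and all $\lambda_\ell>0$. We
show that the maps $T_\ell$ agree almost everywhere, using the classical
exchange argument behind cyclical monotonicity~\cite{villani}.

Otherwise, some set $E=\{T_\ell=i,\ T_{\ell'}=j\}$ with $i\ne j$ has
positive measure. On $E$ we have $\pi^*_i\ge\lambda_\ell\mu$ and
$\pi^*_j\ge\lambda_{\ell'}\mu$. As $J(z^*)$ is finite, $c(\cdot,i)$ and
$c(\cdot,j)$ are $\mu$-integrable on $E$. By Assumption~\ref{as:ties},
$h=c(\cdot,i)-c(\cdot,j)$ is not almost everywhere constant on $E$.
Hence the subsets $E_+$ and $E_-$ of $E$ where $h$ is, respectively,
strictly above and strictly below its mean over $E$ both have positive
measure. Let $\nu_\pm$ be the restriction of $\mu$ to $E_\pm$,
normalized to mass one.

Add $\varepsilon(\nu_--\nu_+)$ to $\pi^*_i$ and subtract it from
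$\pi^*_j$. For small $\varepsilon>0$ the result is a plan with the same
endpoint masses, and the cost changes by
\[
\varepsilon\Big(\int h\,\mathrm d\nu_--\int h\,\mathrm d\nu_+\Big)<0.
\]
This contradicts optimality. Therefore $\pi^*=\pi^T$ for a single map
$T$. Since \eqref{KP} relaxes \eqref{MP}, the pair $(T,p^*)$ solves
\eqref{MP}, with cost $q^*$.

Now let $\psi^*$ maximize $q$. Then
$q(\psi^*)=J(z^*)+(\psi^*)^\top g(z^*)<+\infty$, so every term of
\eqref{eq:lagr} meets its lower bound in \eqref{eq:q}. Thus $p^*_{ij}$
minimizes its arc term, and for almost every $x$ the endpoint $T(x)$
minimizes $c(x,i)-\psi^*_i$, with a finite minimum. Strict convexity
makes the first minimizer unique, and Assumption~\ref{as:ties} makes the
second unique almost everywhere. Hence $p^*=p(\psi^*)$ and
$T=T_{\psi^*}$ almost everywhere, however ties are resolved. \qed

\end{document}
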